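\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\dd{\,{\rm d}}
\def\HH{\mathscr{H}}

\begin{document}
\title{On Exactly Distribution Free and Minimax Goodness-of-Fit Tests for
Ergodic Diffusion Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We test a hypothesis on the trend of a continuously observed ergodic
diffusion. From the local time estimator we construct, without randomization, a
statistic which under a simple hypothesis is exactly a Wiener process for every
observation time. The resulting Cram\'er-von Mises test has exact size, keeps
the local power of the known asymptotic test, and is consistent against two
sided alternatives. For Sobolev alternatives separated in Kullback-Leibler
distance we give a chi-squared test with the sharp minimax error, and we find
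how the tails of the invariant law change the minimax rate. For linear
composite hypotheses we obtain a consistent test whose level is guaranteed for
every observation time.
\end{abstract}

\section{Introduction}

A goodness of fit (GoF) test is easy to use when one table of thresholds serves
all models. For i.i.d. observations with a continuous distribution function
$F_0$, the Cram\'er-von Mises and Kolmogorov-Smirnov statistics
$$
n\int\big[\hat F_n(x)-F_0(x)\big]^2\dd F_0(x),\qquad
\sqrt n\,\sup_x\big|\hat F_n(x)-F_0(x)\big|
$$
have this property in a strong form. Their laws do not depend on $F_0$ for any
$n$. We call such statistics {\it exactly distribution free}, and we say {\it
asymptotically distribution free} (ADF) when only the limit law is free of the
model.

Here the observation is a trajectory of
$$
{\rm d}X_t=S(X_t)\dd t+\sigma(X_t)\dd W_t,\qquad 0\le t\le T,
$$
with $\sigma$ known, and the basic hypothesis is $\HH_0: S=S_0$. Throughout,
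$S_0$ satisfies the two standard conditions of Kutoyants \cite{K10}.

${\cal ES}$. {\it $S$ is locally bounded, $\sigma>0$ is continuous, and
$xS(x)+\sigma(x)^2\le A(1+x^2)$ for some $A$.}

${\cal RP}$. {\it With $E(x)=\exp\{2\int_0^xS/\sigma^2\}$, the function $1/E$
has infinite integral on both half lines, and $E/\sigma^2$ is integrable.}

The process is then ergodic, with invariant density proportional to
$E/\sigma^2$. Under $\HH_0$ we denote this density by $f_0$, its distribution
function by $F_0$ and its median by $\mu$. The law of $X_0$ is arbitrary, and
is the same under hypothesis and alternative. The {\it local time estimator}
(LTE) of the density is $\hat f_t(x)=\Lambda_t(x)/(t\sigma(x)^2)$, where
$\Lambda$ is the jointly continuous local time of $X$. We also use the scale
function
$$
s(x)=\int_\mu^x\frac{{\rm d}y}{\sigma(y)^2f_0(y)}.
$$

We first recall what is known. Put
$\Phi(x)=\int(1_{\{y>x\}}-F_0(y))^2\dd s(y)$. The main result of \cite{K10}
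(Proposition 1) concerns alternatives which change the trend only for
$x\ge\mu$. For a stationary process, and under an additional integrability
condition ${\cal A}$ which includes $\Phi<\infty$, it asserts that
\begin{equation}\label{old}
\frac{T}{4\Phi(\mu)^2}\int_\mu^\infty\Big(\frac{\hat f_T(x)}{f_0(x)}-1\Big)^2
e^{-\Phi(x)/\Phi(\mu)}\dd\Phi(x)\Longrightarrow\int_1^\infty w(v)^2e^{-v}\dd v,
\end{equation}
where $w$ is a Wiener process. This assertion needs a correction, because the
true limit depends on the model (Section 4). Kutoyants later replaced the
construction by another one \cite{K14}, and we claim no priority for noticing
the difficulty. In \cite{K14} a linear transformation of the LTE leads to
\begin{equation}\label{Z}
Z_T(u)=\frac1{\sqrt T}\int_0^T\frac{1_{\{F_0(X_t)\le u\}}}{\sigma(X_t)}
\big[{\rm d}X_t-S_0(X_t)\dd t\big],\qquad 0\le u\le1,
\end{equation}
and to the ADF statistic $\int_0^1Z_T^2\Rightarrow\int_0^1w^2$. Negri and
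Nishiyama \cite{NN} had used a similar process in a Kolmogorov-Smirnov test.
Kleptsyna and Kutoyants \cite{KK} treated smooth parametric hypotheses.
Brutsche and Rohde \cite{BR} gave a multiscale test which is minimax for a
weighted supremum distance on a compact interval.

None of these tests is exactly distribution free. Exactness alone is easy to
get. For constant $\sigma$ it holds for the tests of Dachian and Kutoyants
\cite{DK}, which use the innovation process as a function of time. But those
tests are not consistent when $S-S_0$ has zero invariant mean.

This work has three aims.
\begin{enumerate}
\item The main one (Proposition \ref{P1}) is a Cram\'er-von Mises test which is
exactly distribution free for every $T>0$. It needs neither condition ${\cal
A}$ nor stationarity. It is consistent against two sided alternatives and is
asymptotically equivalent to the test based on \eqref{Z}.
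\item The paper \cite{K10} ends by asking for asymptotically minimax
chi-squared tests against alternatives separated in Kullback-Leibler distance.
Proposition \ref{P4} answers this question on the whole real line.
\item For linear composite hypotheses, Proposition \ref{P5} gives a consistent
test of level $\varepsilon$ for every $T>1$.
\end{enumerate}

Several tools are borrowed. Truncating the local time and completing the data
with independent noise is the device of Dalalyan and Rei\ss{} \cite{DR}. It
produces an exactly Gaussian, but randomized, process under $\HH_0$. They used
it to prove Le Cam equivalence with Gaussian experiments, on shrinking
neighbourhoods or for smoothness above $1/2$. The same local time computation
gives the white noise of A\"{\i}d\'ekon, Hu and Shi \cite{AHS}. Truncation at
levels estimated from an initial part of the path is used by Galtchouk and
Pergamenshchikov \cite{GP}. The chi-squared weights and the sharp constant for
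white noise are due to Ermakov \cite{Er}; see also \cite{IS}.

\section{GoF tests based on LTE}

We work in the scale $u=F_0(x)$ and write every trend as
$$
S(x)=S_0(x)+\sigma(x)\,\theta(F_0(x)).
$$
We call $\theta$ {\it admissible} if it is locally bounded on $(0,1)$ and the
solution does not explode. Bounded functions are admissible by Girsanov's
theorem. Put
$$
U_t=F_0(X_t),\qquad B_t=\int_0^t\frac{{\rm d}X_r-S_0(X_r)\dd r}{\sigma(X_r)},
\qquad L_t(F_0(x))=\frac{t\hat f_t(x)}{f_0(x)}.
$$
Under an admissible $\theta$ we have ${\rm d}B_t=\theta(U_t)\dd t+{\rm d}W_t$.
The law $\Pb_\theta$ of the observation is equivalent to $\Pb_0$, with density
\begin{equation}\label{LR}
\exp\Big\{\int_0^T\theta(U_t)\dd B_t-\frac12\int_0^1\theta^2L_T\dd u\Big\}.
\end{equation}

We use two properties of $L$. The occupation formula (\cite{RY}, Exercise
VI.1.15) and the substitution $l=L_r(u)$ give, for Borel $h\ge0$,
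\begin{equation}\label{occ}
\int_0^th\big(U_r,L_r(U_r)\big)\dd r=\int_0^1\int_0^{L_t(u)}h(u,l)\dd l\dd u.
\end{equation}
Next, let $S$ satisfy ${\cal ES}$ and ${\cal RP}$, with invariant density $f$,
and put $p(F_0(x))=f(x)/f_0(x)$. By the ergodic theorem for additive
functionals, $L_t(u)/t\to p(u)$ a.s. for each $u$, and
$t^{-1}\int hL_t\to\int hp$ a.s. whenever $h\ge0$ and $\int hp<\infty$. For
such $h$, Fubini's theorem and Scheff\'e's lemma give
\begin{equation}\label{lln}
\int_0^1h\,\big|L_t/t-p\big|\dd u\longrightarrow0\qquad\mbox{a.s.}
\end{equation}

The obstacle to exact normality of $Z_T(u)$ is that the time spent by $U$ below
$u$ is random. We shall make it equal to $Tu$. A surplus is removed by
stopping. A shortage is made up with the time spent at levels where the local
time has already reached $T$. Define
$$
I_t(u)=1_{\{U_t\le u\ {\rm or}\ L_t(U_t)\ge T\}},\qquad
\tau(u)=\inf\Big\{t\ge0:\int_0^tI_r(u)\dd r\ge Tu\Big\},
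$$
$$
w_T(u)=\frac1{\sqrt T}\int_0^{\tau(u)}I_t(u)\dd B_t,\qquad
\delta_T=\int_0^1w_T(u)^2\dd u .
$$
Fix $\varepsilon\in(0,1)$ and define $d_\varepsilon$ by
$\Pb\{\int_0^1w^2>d_\varepsilon\}=\varepsilon$. The test is
$\psi_T=1_{\{\delta_T>d_\varepsilon\}}$. It has no tuning parameter.

\begin{proposition}\label{P1}
Let $S_0$ satisfy ${\cal ES}$ and ${\cal RP}$.
\begin{enumerate}
\item[(a)] For every $T>0$ we have $\tau(u)\le T$ for all $u$, and under
$\HH_0$ the process $w_T$ is a standard Wiener process on $[0,1]$. Hence
$\Ex_0\psi_T=\varepsilon$.
\item[(b)] With $\kappa_T=\int|\hat f_T-f_0|\dd x$,
$$
\sup_u\Ex_0|w_T(u)-Z_T(u)|^2\le\tfrac32\,\Ex_0\kappa_T\longrightarrow0 .
$$
Under the alternatives $\theta/\sqrt T$, with $\theta$ bounded,
$\delta_T\Rightarrow\int_0^1(w(u)+\int_0^u\theta)^2\dd u$.
\item[(c)] Let $S$ satisfy ${\cal ES}$ and ${\cal RP}$, with invariant density
$f$, and let $0<\int|S-S_0|\,\sigma^{-1}f\dd x<\infty$. Then the power of
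$\psi_T$ tends to $1$.
\end{enumerate}
\end{proposition}

{\bf Proof.} (a) By \eqref{occ},
\begin{equation}\label{clock}
\int_0^tI_r(u)\dd r=t-\int_u^1(L_t\wedge T)\dd y
=Tu+(t-T)+\int_u^1(T-L_t)_+\dd y .
\end{equation}
So $\tau(u)$ is the first $t$ for which $\int_u^1(T-L_t)_+\ge T-t$. This shows
that $\tau(u)\le T$ and that $\tau(u)$ is nondecreasing in $u$. The predictable
indicators $H_t(u)=I_t(u)1_{\{t\le\tau(u)\}}$ are therefore nondecreasing in
$u$. Their integrals equal $Tu$, so on every trajectory
$$
\frac1T\int_0^TH_t(u)H_t(u')\dd t=u\wedge u' .
$$

For any admissible $\theta$ put $\tilde w_T(u)=T^{-1/2}\int_0^TH_t(u)\dd W_t$.
A finite sum $\sum c_j\tilde w_T(u_j)$ is the terminal value of a continuous
martingale $M$ for which $\langle M\rangle_T=\sum c_jc_k(u_j\wedge u_k)$ is not
random. The local martingale $\exp\{iM_t+\langle M\rangle_t/2\}$ is bounded, so
$\Ex_\theta e^{iM_T}=e^{-\langle M\rangle_T/2}$. Thus $\tilde w_T$ has the
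finite dimensional laws of a Wiener process. Under $\HH_0$ we have
$w_T=\tilde w_T$. We always take the continuous version of $w_T$, which serves
for all $\Pb_\theta$ because these laws are equivalent.

(b) Let $A=\{t\le T:H_t(u)=1\}$ and $A'=\{t\le T:U_t\le u\}$. Since
$\int L_T=T$, their Lebesgue measures satisfy
$$
|A\setminus A'|\le\int_0^1(L_T-T)_+=\frac{T\kappa_T}2,\qquad
|A'|-|A|=\int_0^u(L_T-T)\le\frac{T\kappa_T}2 .
$$
Hence $|A\triangle A'|\le3T\kappa_T/2$, and the It\^o isometry gives the
inequality. By \eqref{lln} and $\kappa_T\le2$, we have $\Ex_0\kappa_T\to0$.

Under $\theta/\sqrt T$ we have
$w_T(u)=\tilde w_T(u)+T^{-1}\int_A\theta(U_t)\dd t$. The last term differs from
$\int_0^u\theta$ by at most $\frac52\kappa_T\sup|\theta|$. The likelihood ratio
has second moment at most $\exp(\sup\theta^2)$, so $\kappa_T\to0$ in
probability under these alternatives too. This gives the limit of $\delta_T$.

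(c) Now $0<\int|\theta|p<\infty$, and $p$ is continuous and positive. By
\eqref{occ}, $w_T=\tilde w_T+\sqrt T\,m_T$, where
$$
m_T(u)=\frac1T\int_0^1\theta L_{\tau(u)}\dd y-
\frac1T\int_u^1\theta\,(L_{\tau(u)}\wedge T)\dd y .
$$
We first find the limit of $m_T$. Put $P(u)=\int_0^up$ and
$k(v,u)=v-u-\int_u^1(vp\wedge1)$. The function $k$ increases in $v$ with slope
at least $P(u)$. It is nonincreasing and $1$-Lipschitz in $u$, and
$k(u,u)\le0\le k(1,u)$. So for $u>0$ it has a unique root $v(u)\in[u,1]$, and
\begin{equation}\label{lip}
0\le v(u')-v(u)\le\frac{u'-u}{P(u)},\qquad u<u' .
\end{equation}
Since $\tau(u)\ge Tu$, relations \eqref{clock} and \eqref{lln} give
$k(\tau(u)/T,u)\to0$, whence $\tau(u)/T\to v(u)$. Applying \eqref{lln} with
$h=|\theta|$, we obtain almost surely, for all $u\in(0,1]$,
$$
m_T(u)\longrightarrow m(u)=v(u)\int_0^1\theta p\dd y-
\int_u^1\theta\,\big(v(u)p\wedge1\big)\dd y .
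$$

The function $m$ is continuous on $(0,1]$. Suppose that $m\equiv0$. The value
$u=1$ gives $\int\theta p=0$. Take $u<u'$, $v=v(u)$ and $v'=v(u')$. Then
$m(u)=m(u')$ reads
$$
\int_u^{u'}\theta\,(vp\wedge1)\dd y=
\int_{u'}^1\theta\,\big[(v'p\wedge1)-(vp\wedge1)\big]\dd y .
$$
The bracket lies between $0$ and $(v'/v-1)(p\wedge1)$. Divide by $u'-u$, use
\eqref{lip}, and let $u'\downarrow u$ at a Lebesgue point $u$ of $\theta$. As
$vp\wedge1\ge v(p\wedge1)$ and $v\ge u$, the integrable function
$g=|\theta|(p\wedge1)$ satisfies
$$
g(u)\le\frac1{u^2P(u)}\int_u^1g\dd y\qquad\mbox{a.e.}
$$
Gronwall's lemma on each interval $[u_0,1]$ gives $g=0$ a.e. This contradicts
$\int|\theta|p>0$.

Therefore $\liminf\int m_T^2\ge\int m^2>0$ a.s., by Fatou's lemma. The law of
$\tilde w_T$ does not depend on $T$, so $\delta_T\to\infty$ in probability.
\hfill$\square$

\bigskip

By (a), every fixed functional of $w_T$ is exactly distribution free. In
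particular this holds for the Kolmogorov-Smirnov statistic $\sup|w_T|$. The
corresponding test is consistent in the setting of (c), because
$\sup w_T^2\ge\delta_T$.

The weighted statistic in \eqref{old} can also be repaired, on both sides of
the median and without condition ${\cal A}$. It suffices to center the ratio
$\hat f_T/f_0$ at its value at $\mu$ and to build the weight from $s$. Put
$$
\delta_T^*=\frac T4\int_{-\infty}^\infty\Big(\frac{\hat f_T(x)}{f_0(x)}-
\frac{\hat f_T(\mu)}{f_0(\mu)}\Big)^2e^{-|s(x)|}\dd s(x).
$$

\begin{proposition}\label{P2}
Let $X_0$ have the law $F_0$. Under $\HH_0$,
$$
\delta_T^*\Longrightarrow\int_0^\infty\big[w_1(z)^2+w_2(z)^2\big]e^{-z}\dd z,
$$
where $w_1,w_2$ are independent Wiener processes. If $S$ satisfies ${\cal ES}$
and ${\cal RP}$ and is not a.e. equal to $S_0$, then $\delta_T^*\to\infty$ a.s.
\end{proposition}

{\bf Proof.} Under $\HH_0$ we have
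${\rm d}s(X_t)={\rm d}B_t/(\sigma f_0)(X_t)$. By the occupation formula, the
local time of this local martingale at the level $s(x)$ is $L_t(F_0(x))$. For
$z=s(x)$ define
$$
h_z(F_0(y))=\frac{1_{\{y\le x\}}-1_{\{y\le\mu\}}}{\sigma(y)f_0(y)},
$$
and write $Z_T[h]=T^{-1/2}\int_0^Th(U_t)\dd B_t$. Tanaka's formula at the
levels $z$ and $0$ gives
$$
\Big|\frac{\sqrt T}2\Big(\frac{\hat f_T(x)}{f_0(x)}-
\frac{\hat f_T(\mu)}{f_0(\mu)}\Big)-Z_T[h_z]\Big|\le\frac{|z|}{\sqrt T}.
$$
By stationarity and Proposition \ref{P1}(a), the maps $h\mapsto Z_T[h]$ and
$h\mapsto\int h\dd w_T$ are isometries of $L^2(0,1)$ into $L^2(\Pb_0)$. By
Proposition \ref{P1}(b) their difference tends to zero on step functions, hence
on every $h$. As $\int h_z^2=|z|$, dominated convergence gives
$$
\Ex_0\int\Big(Z_T[h_z]-\int h_z\dd w_T\Big)^2e^{-|z|}\dd z\longrightarrow0 .
$$
Since $\int h_zh_{z'}=(|z|\wedge|z'|)1_{\{zz'>0\}}$, the process
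$z\mapsto\int h_z\dd w_T$ is a two sided Wiener process. This proves the
convergence. Under the alternative $f/f_0$ is continuous and not constant, so
Fatou's lemma gives $\liminf\delta_T^*/T>0$. \hfill$\square$

\section{GoF test of chi-squared type}

Let $\|\cdot\|$ be the norm of $L^2(0,1)$. The Kullback-Leibler distance of
\cite{K10} is
$$
\Big(\int\frac{(S-S_0)^2}{\sigma^2}\dd F_0\Big)^{1/2}=\|\theta\| .
$$
Let $e_0=1$, $e_k(u)=\sqrt2\cos\pi ku$ and $\theta_k=\int\theta e_k$. For
$\beta,R>0$ put
$$
\Theta(\rho)=\Big\{\theta\in L^2(0,1)\mbox{ admissible}:\
\sum k^{2\beta}\theta_k^2\le R^2,\ \|\theta\|\ge\rho\Big\},
$$
$$
\gamma_T(\rho)=\inf_{\psi:\ \Ex_0\psi\le\varepsilon}\
\sup_{\theta\in\Theta(\rho)}\Ex_\theta(1-\psi).
$$
Tests take values in $[0,1]$, and the alternatives need not be ergodic. The
model enters through the interval $J(z)$ and the length $D(z)$ of its
complement:
$$
J(z)=\{F_0(x):|s(x)|\le z\},\qquad D(z)=1-|J(z)| .
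$$
We need two preliminary results. The first describes the region explored by the
trajectory.

\begin{lemma}\label{L1}
Let $a_T\to0$ and $C_T\to\infty$. Under $\HH_0$,
$\sup_{J(a_TT)}|L_T/T-1|\to0$ in probability. Moreover, with probability
tending to one, $\sup L_T\le C_TT$ and $U_t\in J(C_TT)$ for all $t\le T$.
\end{lemma}

{\bf Proof.} The process $s(X)$ is a time changed Brownian motion, with local
time $\ell_t(s(x))=L_t(F_0(x))$. Let $t_r=\inf\{t:\ell_t(0)>r\}$ and
$R_r(z)=\ell_{t_r}(z)-\ell_{t_0}(z)$. By the second Ray-Knight theorem
(\cite{RY}, Theorem XI.2.3), on each half line $R_r$ is a squared Bessel
process of dimension $0$ started at $r$. Thus it is a nonnegative martingale
absorbed at $0$, with variance $4r|z|$, and
$\Pb_0\{R_r(z)>0\}=1-e^{-r/(2|z|)}$.

The process $t_r-t_0=\int R_r(s(x))\dd F_0(x)$ has mean $r$. By the strong
Markov property it has stationary independent increments, so $t_r/r\to1$ a.s.
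Also $\sup\ell_{t_0}<\infty$. For fixed $\eta\in(0,1)$ we therefore have, with
probability tending to one,
$$
R_{(1-\eta)T}\le\ell_T\le R_{(1+\eta)T}+\eta T .
$$
For $r\le2T$, the maximal inequalities and the absorption probability give
$$
\Pb_0\Big\{\sup_{|z|\le a_TT}|R_r(z)-r|>\eta T\Big\}\le\frac{16a_T}{\eta^2},
\qquad\Pb_0\{\sup R_r>CT\}\le\frac4C,
$$
$$
\Pb_0\{R_r(z)>0\mbox{ for some }|z|\ge CT\}\le\frac2C .
$$
The first two bounds give the statements on $L_T$. The function $\ell_{t_0}$
has compact support, and a continuous path spends positive time in any open set
that it visits. So the third bound gives the statement on $U$. \hfill$\square$

\bigskip

The second result compares the diffusion with white noise. For a bounded Borel
$q\ge0$ on $(0,1)$, let ${\cal E}(q)$ be the experiment in which one observes a
Gaussian family $Y(h)$, $h\in L^2(0,1)$, with means $\int h\theta q$ and
covariances $\int hh'q$. We identify $Y$ with the sequence $(Y(e_k))$ and
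denote expectations by $\Ex^q_\theta$. In the diffusion model put
$$
Y_q(h)=\int_0^Th(U_t)\,1_{\{L_t(U_t)<q(U_t)\}}\dd B_t .
$$
We reject whenever the local time is on the wrong side of $q$. The probability
of this event is then needed only under $\HH_0$. This is why the next result
requires no smoothness or smallness of $\theta$.

\begin{proposition}\label{P3}
The following holds for every $T$, simultaneously for all admissible
$\theta\in L^2(0,1)$.
\begin{enumerate}
\item[(a)] Let $\varphi$ be a test in ${\cal E}(q)$. Put $\psi=\varphi(Y_q)$ on
the event $A=\{L_T\ge q\mbox{ a.e.}\}$ and $\psi=1$ elsewhere. Then
$\Ex_\theta\psi\ge\Ex_\theta^q\varphi$ and
$\Ex_0\psi\le\Ex_0^q\varphi+\Pb_0(A^c)$.
\item[(b)] Let $\psi$ be a test for the diffusion and
$A'=\{L_T\le q\mbox{ a.e.}\}$. There is a test $\varphi$ in ${\cal E}(q)$ with
$\Ex_\theta^q\varphi\ge\Ex_\theta\psi$ and
$\Ex_0^q\varphi\le\Ex_0\psi+1-\Pb_0(A')$.
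\end{enumerate}
\end{proposition}

{\bf Proof.} Following \cite{DR}, take an independent Wiener process $w'$ and
put, under $\Pb_\theta$,
\begin{equation}\label{compl}
\bar Y(h)=\int h\theta q+\int_0^Th(U_t)1_{\{L_t(U_t)<q(U_t)\}}\dd W_t
+\int h\sqrt{(q-L_T)_+}\dd w' .
\end{equation}
By \eqref{occ} the middle term $M_T$ has bracket
$\langle M\rangle_T=\int h^2(L_T\wedge q)$, which is bounded. Given $X$, the
last term is centered Gaussian with variance $\int h^2q-\langle M\rangle_T$.
Hence
$$
\Ex_\theta e^{i\bar Y(h)}=e^{i\int h\theta q-\frac12\int h^2q}\,
\Ex_\theta e^{iM_T+\frac12\langle M\rangle_T}
=e^{i\int h\theta q-\frac12\int h^2q}.
$$
By linearity in $h$, $\bar Y$ has the law of the observation in ${\cal E}(q)$.

(a) On $A$ we have $\bar Y=Y_q$, by \eqref{occ}. Thus
$\varphi(\bar Y)\le\psi\le\varphi(\bar Y)+1_{A^c}$.

(b) Define $\varphi$ by $1-\varphi(\bar Y)=\Ex_0[(1-\psi)1_{A'}\mid\bar Y]$.
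The bound on its size is immediate. The Gaussian likelihood ratio gives
$$
\Ex_\theta^q(1-\varphi)=\Ex_0\Big[(1-\psi)1_{A'}
\exp\Big\{\bar Y(\theta)-\frac12\int\theta^2q\Big\}\Big].
$$
On $A'$ the indicator in \eqref{compl} equals one for a.e. $t\le T$, by
\eqref{occ}. Integrating out $w'$ therefore turns the exponential into
\eqref{LR}. So
$\Ex_\theta^q(1-\varphi)=\Ex_\theta[(1-\psi)1_{A'}]\le\Ex_\theta(1-\psi)$.
\hfill$\square$

\bigskip

We now define the test. For $\rho=\rho_T\to0$ put
$$
N=\Big(\frac{(4\beta+1)R^2}{\rho^2}\Big)^{\frac1{2\beta}},\qquad
\lambda_k=\big(1-(k/N)^{2\beta}\big)_+,\qquad V^2=2\sum_{k\ge0}\lambda_k^2,
$$
and suppose that
\begin{equation}\label{tail}
N\,D(aT)\longrightarrow0\quad\mbox{for every }a>0 .
\end{equation}
Choose $a_T\to0$ so slowly that $ND(a_TT)\to0$, and write $J=J(a_TT)$. By Lemma
\ref{L1} we can choose $\eta_T\to0$ with
$\Pb_0\{\sup_J|L_T/T-1|>\eta_T\}\to0$. Put
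$$
T_1=(1-\eta_T)T,\qquad q=T_11_J,\qquad
Q_T=\sum_{k\ge0}\lambda_k\Big(\frac{Y_q(e_k)^2}{T_1}-1\Big).
$$
Let $G$ be the standard normal distribution function and
$G(z_\varepsilon)=1-\varepsilon$. The test $\chi_T$ rejects if
$Q_T>z_\varepsilon V$ or $\min_JL_T<T_1$.

\begin{proposition}\label{P4}
Let $S_0$ satisfy ${\cal ES}$ and ${\cal RP}$, and let $\beta,R>0$.
\begin{enumerate}
\item[(a)] Suppose that $z^{2/(4\beta+1)}D(z)\to0$ as $z\to\infty$, and let
$\rho_T=rT^{-2\beta/(4\beta+1)}$ with $r>0$. Then
$$
\gamma_T(\rho_T)\longrightarrow G(z_\varepsilon-b),\qquad
b^2=\frac{(2\beta+1)\,r^{4+1/\beta}}{(4\beta+1)^{1+1/(2\beta)}R^{1/\beta}} .
$$
The test $\chi_T$ has asymptotic size $\varepsilon$ and attains this error.
\item[(b)] Suppose that $\inf_{z\ge1}D(2z)/D(z)>0$, and put
$$
\rho_T^*=T^{-2\beta/(4\beta+1)}+D(T)^\beta .
$$
Then $\gamma_T(\rho_T)\to0$ if $\rho_T/\rho^*_T\to\infty$, and
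$\gamma_T(\rho_T)\to1-\varepsilon$ if $\rho_T/\rho_T^*\to0$.
\end{enumerate}
\end{proposition}

{\bf Proof.} Riemann sums give
\begin{equation}\label{sums}
\sum\lambda_k\sim\frac{2\beta N}{2\beta+1},\quad
\frac{\sum k^{2\beta}\lambda_k}{\sum\lambda_k}\sim\frac{N^{2\beta}}{4\beta+1},
\quad V^2\sim\frac{16\beta^2N}{(2\beta+1)(4\beta+1)} .
\end{equation}
Put $b_T^2=(2\beta+1)T^2\rho^4/((4\beta+1)N)$. For the radius in (a), $b_T=b$.

{\it Step 1. Upper bound.} Assume \eqref{tail} and
$b_T\to b_\infty\in(0,\infty]$. We show that $\Ex_0\chi_T\to\varepsilon$ and
that the error of $\chi_T$ on $\Theta(\rho)$ is at most
$G(z_\varepsilon-b_\infty)+o(1)$. By Proposition \ref{P3}(a) it suffices to
work in ${\cal E}(q)$. There
$T_1^{-1/2}Y(e_k)=\sqrt{T_1}\,\tilde\theta_k+\xi_k$, where
$\tilde\theta_k=\int_J\theta e_k$ and $\xi_k=\int_Je_k\dd w$. So
$$
Q_T=\sum\lambda_k(\xi_k^2-1)+2\sqrt{T_1}\sum\lambda_k\tilde\theta_k\xi_k+m^2,
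\qquad m^2=T_1\sum\lambda_k\tilde\theta_k^2 .
$$

The variables $\xi'_k=\int_{J^c}e_k\dd w$ are independent of the $\xi_k$, and
the sums $\xi_k+\xi'_k$ are i.i.d. standard normal. With
$\alpha=2(N+1)|J^c|\to0$ we have $\sum_{k<N}\Ex(\xi'_k)^2\le\alpha$. The
covariance matrix of $(\xi_k)$ is bounded by the identity, so also
$\Ex(\sum\lambda_k\xi_k\xi_k')^2\le\alpha$. Hence replacing $\xi_k$ by
$\xi_k+\xi'_k$ changes the first term of $Q_T$ by $o_P(1)$. By Lyapunov's
theorem this term, divided by $V$, is asymptotically standard normal. This
gives the size.

For $\theta\in\Theta(\rho)$,
$$
\sum\lambda_k\theta_k^2\ge\|\theta\|^2-\frac{R^2}{N^{2\beta}}
\ge\frac{4\beta}{4\beta+1}\|\theta\|^2,\qquad
\sum_{k<N}(\theta_k-\tilde\theta_k)^2\le\alpha\|\theta\|^2 .
$$
By the triangle inequality and \eqref{sums}, $m^2\ge(1-o(1))b_TV\to\infty$
uniformly. The middle term of $Q_T$ has variance at most $4m^2$, so it is
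$o_P(m^2)$ uniformly. The bound on the error follows. Multiplying $\chi_T$ by a
factor $1-o(1)$ gives a test of level $\varepsilon$, so the same bound holds
for $\gamma_T(\rho)$.

{\it Step 2. Gaussian lower bound.} Let $\rho=rT^{-2\beta/(4\beta+1)}$, so that
$T\rho^2\asymp\sqrt N$. Assume only that $\sqrt N\,D(aT)\to0$ for every $a>0$.
We show that $\liminf\gamma_T(\rho)\ge G(z_\varepsilon-b)$.

Choose $a_T\to0$ and $C_T\to\infty$ with $C_T\sqrt N\,D(a_TT)\to0$. Define $J$
and $\eta_T$ from $a_T$ as before, and put $T_2=(1+\eta_T)T$. By Lemma \ref{L1}
and Proposition \ref{P3}(b), any test of level $\varepsilon$ is dominated in
power by a test of level $\varepsilon+o(1)$ in ${\cal E}(T_2+C_TT1_{J^c})$.

Fix $\iota\in(0,1)$. Let primes mark the quantities computed from
$\rho'=(1+\iota)\rho$ and $R'=(1-\iota)R$. Take the prior under which the
$\theta_k$ are independent centered normal, with variances
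$\omega_k=(\rho')^2\lambda'_k/\sum_j\lambda'_j$. It is carried by trigonometric
polynomials, which are admissible. By \eqref{sums} and Chebyshev's inequality,
$\|\theta\|/\rho'\to1$ and $\sum k^{2\beta}\theta_k^2\to(R')^2$ in probability.
So the prior mass of $\Theta(\rho)$ tends to one.

The Gaussian observation is a sum of independent observations from
${\cal E}(T_2)$ and ${\cal E}(C_TT1_{J^c})$. By Pinsker's inequality, the law
of the second is within $\sqrt{C_TT}\,\|\theta1_{J^c}\|$ of its null law in
total variation. The prior mean square of this bound is at most
$2C_TT(\rho')^2|J^c|\to0$. It therefore suffices to bound the average power in
${\cal E}(T_2)$.

Put $v_k=T_2\omega_k$ and $y_k=T_2^{-1/2}Y(e_k)$. The logarithm of the averaged
likelihood ratio is
$$
\frac12\sum\Big(\frac{v_k}{1+v_k}\,y_k^2-\ln(1+v_k)\Big).
$$
Here $\max v_k\to0$, and $\frac12\sum v_k^2\to(b')^2$ by \eqref{sums}. Under
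the hypothesis this sum is asymptotically normal with mean $-(b')^2/2$ and
variance $(b')^2$. By the Neyman-Pearson lemma the average error is at least
$G(z_\varepsilon-b')-o(1)$. Now let $\iota\to0$.

Under the assumption of (a), both steps apply, because
$N\asymp T^{2/(4\beta+1)}$. This proves (a).

{\it Step 3. Lower bound from the tails.} Assume the condition of (b) and
$\rho=o(D(T)^\beta)$. Choose $C_T\to\infty$ so slowly that
$\rho=o(D(C_TT)^\beta)$. The complement of $J(C_TT)$ contains an interval
$(u_0,u_0+h)$ with $h=D(C_TT)/2$. Let $K$ be smooth, with compact support in
$(0,1)$ and $\|K\|=1$, and put $\theta(u)=\rho h^{-1/2}K((u-u_0)/h)$.

For an integer $n\ge\beta$, Parseval's identity gives
$\sum(\pi k)^{2n}\theta_k^2=\|\theta^{(n)}\|^2$. By H\"older's inequality,
$\sum k^{2\beta}\theta_k^2\le C\rho^2h^{-2\beta}\to0$. So
$\theta\in\Theta(\rho)$ for large $T$. The likelihood ratio \eqref{LR} equals
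one when $U$ stays in $J(C_TT)$. By Lemma \ref{L1}, every test of level
$\varepsilon$ then has $\Ex_\theta(1-\psi)\ge1-\varepsilon-o(1)$.

{\it Step 4. Proof of (b).} The function $\gamma_T$ is nonincreasing and is at
most $1-\varepsilon$. If $\rho_T/\rho_T^*\to\infty$, we may therefore assume
$\rho_T\to0$. Then \eqref{tail} holds and $b_T\to\infty$, so Step 1 applies.

Let $\rho_T/\rho_T^*\to0$. Along those $T$ with $D(T)\ge T^{-2/(4\beta+1)}$,
apply Step 3. Along the others, the assumption of Step 2 holds for every $r>0$.
Apply it and let $r\to0$. \hfill$\square$

\section{Examples}

In each example $\psi_T$ has size $\varepsilon$ for all $T$, with the same
threshold $d_\varepsilon$.

\medskip
{\it Example 1.} {\bf Ornstein-Uhlenbeck process.} Let $S_0(x)=-ax$ with $a>0$.
As $x\to\infty$, we have $s(x)\asymp x^{-1}e^{ax^2/\sigma^2}$ and
$1-F_0(x)\asymp x^{-1}e^{-ax^2/\sigma^2}$. Hence $D(z)\asymp(z\ln z)^{-1}$. For
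$\beta\ge1/4$ the test $\chi_T$ is asymptotically minimax, with the white noise
constant. For $\beta<1/4$ the minimax rate is $(T\ln T)^{-\beta}$, which is
slower than in white noise.

\medskip
{\it Example 2.} {\bf Simple switching process.} Let $S_0(x)=-{\rm sgn}\,x$ and
$\sigma^2=2$. Then $f_0(x)=e^{-|x|}/2$ and $D(z)=1/(1+z)$. The sharp result
holds for $\beta>1/4$, and the rate is $T^{-\beta}$ for $\beta\le1/4$.

This example also shows that \eqref{old} fails. More generally, keep
$\sigma^2=2$ and $f_0(x)=e^{-x}/2$ for $x\ge0$. Let $f_0$ be a positive,
continuous, piecewise smooth density, proportional to $e^x$ near $-\infty$, and
put $S_0=f_0'/f_0$. These models have $\mu=0$ and satisfy the conditions of
\cite{K10}. The number $c=\Phi(0)$ equals $1/2$ for the switching process. A
deep valley of $f_0$ to the left of $0$ makes it arbitrarily large. We consider
$c\ge1/2$.

For $x\ge0$ we have $\Phi'(x)=e^x-1$. Put $v=\Phi/c$ and
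${\rm d}\nu=e^{-v}\dd v$. The first part of the proof in \cite{K10} shows that
the statistic in \eqref{old} converges in law to
$c^{-1}\int_0^\infty\zeta^2\dd\nu$. Here $\zeta$ is centered Gaussian and, for
$0\le x<y$,
$$
\Ex\zeta(x)\zeta(y)=\Phi(x)-\int_x^y(1-F_0)\dd s=\Phi(x)-\frac{y-x}2 .
$$
That proof then replaces $\zeta$ by $w(\Phi)$, whose covariance is $\Phi(x)$.
With $j=(y-x)/(2c)$, the variance of the asserted limit minus that of the true
limit is
$$
\Delta(c)=4\iint_{0\le x<y}j\,\big(2v(x)-j\big)\dd\nu(x)\dd\nu(y).
$$

Fix $x$, and give $y$ the law $\nu$ normalized on $(x,\infty)$. The hazard rate
of $y-x$ at $t$ is $(e^{x+t}-1)/c$. It is at least $t/c$, so
$\Ex j\le\sqrt{\pi/(8c)}<1$. It is increasing, so
$$
\Ex j^2=2\int_0^\infty\Pb\{j>t\}\,\Ex(j-t\mid j>t)\dd t\le2(\Ex j)^2<2\Ex j .
$$
As $v\ge1$, we get $0<\Delta(c)\le Cc^{-1/2}$. Thus the limit in \eqref{old} is
wrong for the switching process. Since $\Delta$ is not constant, the statistic
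is not ADF.

\medskip
{\it Example 3.} {\bf Heavy tails.} Let $\sigma=1$ and $S_0(x)=-ax/(1+x^2)$
with $a>1/2$. Then $f_0$ is proportional to $(1+x^2)^{-a}$, and
$D(z)\asymp z^{-(2a-1)/(2a+1)}$. The minimax rate is
$$
T^{-2\beta/(4\beta+1)}+T^{-\beta(2a-1)/(2a+1)} .
$$
For $a\le3/2$ we have $\Phi\equiv\infty$, so the statistic in \eqref{old} is
not defined. Propositions \ref{P1} and \ref{P2} still apply.

\section{Composite hypotheses}

Now let the basic hypothesis be
$$
S=\sigma\,(g_0+\vartheta_1g_1+\dots+\vartheta_dg_d)\quad\mbox{for some }
\vartheta .
$$
The $g_j$ are known and locally bounded, and $g_1,\dots,g_d$ are linearly
independent modulo null functions. Any $\vartheta$ for which the solution does
not explode is allowed. An example is the Ornstein-Uhlenbeck process with
unknown mean and unknown rate.

As in \cite{GP}, we take the truncation level from an initial part of the path.
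Fix $\eta\in(0,1)$. For $T>1$ put $T_0=\sqrt T$, $K_T=\{X_t:t\le T^{1/4}\}$ and
$$
q(x)=(1-\eta)\,T\hat f_{T_0}(x)1_{K_T}(x),\qquad
l_t(x)=t\hat f_t(x)-T_0\hat f_{T_0}(x).
$$
Let ${\cal V}_n$ consist of the functions which vanish outside $[-n,n)$ and are
constant on the dyadic cells of length $2^{-n}$. Let ${\cal V}_n^0$ be its
subspace orthogonal to $g_1,\dots,g_d$ in $L^2(q\dd x)$. These subspaces
increase, and their dimensions tend to infinity. By the Gram-Schmidt procedure,
choose an orthonormal sequence $h_1,h_2,\dots$ in $L^2(q\dd x)$ such that each
${\cal V}_n^0$ is spanned by an initial segment. It depends only on the path up
to $T_0$. Put
$$
y_k=\int_{T_0}^Th_k(X_t)1_{\{l_t(X_t)<q(X_t)\}}
\Big[\frac{{\rm d}X_t}{\sigma(X_t)}-g_0(X_t)\dd t\Big],\qquad
\hat\delta_T=\sum_{k\ge1}\frac{y_k^2}{\pi^2(k-\frac12)^2}.
$$
With $A=\{l_T\ge q\}$, the test is
$\hat\psi_T=1_A1_{\{\hat\delta_T>d_\varepsilon\}}$.

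\begin{proposition}\label{P5}
For every $T>1$ and every $\vartheta$,
$$
\varepsilon-\Pb_\vartheta(A^c)\le\Ex_\vartheta\hat\psi_T\le\varepsilon .
$$
Let the true trend satisfy ${\cal ES}$ and ${\cal RP}$. Then the probability of
rejection tends to $\varepsilon$ if this trend is a.e. equal to a member of the
family, and to $1$ otherwise.
\end{proposition}

{\bf Proof.} Put $g=S/\sigma-g_0$. Apply the completion \eqref{compl} in the
variable $x$, conditionally on the path up to $T_0$. It gives i.i.d. standard
normal variables $\xi_k$ such that $y_k=\xi_k+\int h_kgq$ on $A$. Under the
hypothesis these integrals vanish. By the Karhunen-Lo\`eve expansion,
$\sum\xi_k^2/(\pi(k-\frac12))^2$ has the law of $\int_0^1w^2$. This proves the
two inequalities.

Next apply Lemma \ref{L1} to the true trend, with its own density $f$ and scale
function $s$. With probability tending to one, $|s|\le T^{3/8}=o(T_0)$ on
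$K_T$. So $q/(Tf)\to1-\eta$ and $l_T/(Tf)\to1$ in probability, uniformly on
$K_T$. Hence the probability of $A$ tends to one.

Finally, suppose that $g,g_1,\dots,g_d$ are linearly independent. Consider
their linear combinations $h$ such that $\int_Chf=0$ for every cell $C$ of
${\cal V}_n$. These subspaces decrease in $n$ and have trivial intersection, so
one of them is trivial. Fix such an $n$. By recurrence $K_T$ eventually
contains $[-n,n]$, and then
$$
\frac1T\sum_{k\le\dim{\cal V}_n^0}\Big(\int h_kgq\Big)^2=
\min_\vartheta\sum_C\frac{\big(\int_C(g-\sum\vartheta_jg_j)\,q\big)^2}
{T\int_Cq}.
$$
The right side is the squared distance from a vector to the span of $d$ others.
These $d+1$ vectors converge in probability to linearly independent limits, so
the distance has a positive limit. The number of terms on the left is bounded.
Hence $\hat\delta_T\to\infty$ in probability. \hfill$\square$

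\section{Discussion}

Proposition \ref{P3} is not tied to ellipsoids. Take any set of admissible
alternatives which change the trend only on a fixed compact interval. By Lemma
\ref{L1}, its minimax error lies between the errors in two white noise models,
both with intensity $(1+o(1))T$ and level $\varepsilon+o(1)$. The terms $o(1)$
do not depend on the set. On the whole line this is no longer true. The term
$D(T)^\beta$ in Proposition \ref{P4} is the size of a signal which can be
hidden in the region that the trajectory has not reached.

Some questions remain open. The size of $\chi_T$ equals $\varepsilon$ only in
the limit, and we do not know whether a model-free functional of $w_T$ alone is
minimax in the whole range of Proposition \ref{P4}(a). When the tail term
dominates we have found the rate, but not the limit of the error. The guarantee
for finite $T$ in Section 5 uses linearity in $\vartheta$, so it does not cover
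the nonlinear families of \cite{KK}.

\begin{thebibliography}{99}
\bibitem{AHS} A\"{\i}d\'ekon, E., Hu, Y. and Shi, Z. An infinite-dimensional
representation of the Ray-Knight theorems. arXiv:2012.01761.
\bibitem{BR} Brutsche, J. and Rohde, A. Sharp adaptive and pathwise stable
similarity testing for scalar ergodic diffusions. {\it Ann. Statist.} 52
(2024). arXiv:2203.13776.
\bibitem{DK} Dachian, S. and Kutoyants, Yu. A. On the goodness-of-fit tests for
some continuous time processes. arXiv:0903.4642.
\bibitem{DR} Dalalyan, A. and Rei\ss, M. Asymptotic statistical equivalence for
scalar ergodic diffusions. {\it Probab. Theory Related Fields} 134 (2006),
248--282.
\bibitem{Er} Ermakov, M. S. Minimax detection of a signal in a Gaussian white
noise. {\it Theory Probab. Appl.} 35 (1990), 667--679.
\bibitem{GP} Galtchouk, L. and Pergamenshchikov, S. Adaptive sequential
estimation for ergodic diffusion processes in quadratic metric. {\it J.
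Nonparametr. Stat.} 23 (2011). See also arXiv:0804.1715.
\bibitem{IS} Ingster, Yu. I. and Suslina, I. A. {\it Nonparametric
Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.
\bibitem{KK} Kleptsyna, M. and Kutoyants, Yu. A. On asymptotically distribution
free tests with parametric hypothesis for ergodic diffusion processes. {\it
Stat. Inference Stoch. Process.} 17 (2014). arXiv:1305.3382.
\bibitem{K10} Kutoyants, Yu. A. On the goodness-of-fit testing for ergodic
diffusion processes. arXiv:0903.4550 (2009).
\bibitem{K14} Kutoyants, Yu. A. On asymptotic distribution of parameter free
tests for ergodic diffusion processes. {\it Stat. Inference Stoch. Process.} 17
(2014). arXiv:1302.1026.
\bibitem{NN} Negri, I. and Nishiyama, Y. Goodness of fit test for ergodic
diffusion processes. {\it Ann. Inst. Statist. Math.} 61 (2009).
arXiv:math/0701022.
\bibitem{RY} Revuz, D. and Yor, M. {\it Continuous Martingales and Brownian
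Motion}, 3rd ed. Springer, 1999.
\end{thebibliography}

\end{document}
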